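\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}^{\perp}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ph}{\hat\varphi}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\II}{\mathrm{II}}

\title{Which way does the sampling error of Diffusion Maps point?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diffusion Maps (DM) algorithm sends $n$ points sampled from a $d$-dimensional manifold $M$ to approximations of their images under a spectral embedding $\varphi_t$. We prove that its errors are tangent to the embedded manifold to leading order, so that the shape of the output is much more accurate than its points. For any H\"older density and any bandwidth $h\to0$ with $nh^d/\log^3n\to\infty$, the output lies exactly on a smooth manifold $\ph(M)$ whose tangent spaces, second fundamental form and reach converge. This includes bandwidths at which the Hessians of the estimated eigenfunctions diverge. For uniform sampling, each point is displaced by its mean shift vector to leading order, and a suitable bandwidth gives
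\[
d_H\big(\ph(M),\,\omega\,\varphi_{\theta t}(M)\big)\le n^{-\min\{\frac2d,\frac4{d+4}\}+o(1)},
\]
where $\omega,\theta\to1$ are deterministic scalars. For $d\ge4$ this is essentially the square of the error of the individual points. We deduce rates for tangent space estimation from all $n$ embedded points. We also show that the reach of $\varphi_t(M)$ is asymptotic to $\sqrt{4t/3}$.
\end{abstract}

\section{Introduction}

The first $m$ Laplace--Beltrami eigenfunctions, weighted by a diffusion time $t$, define a map $\varphi_t:M\to\R^m$. It is an embedding when $m$ is large, and almost an isometry when also $t$ is small \cite{BBG,Bates,Por}. The Diffusion Maps (DM) algorithm \cite{CL} estimates it by the eigenvectors of a graph Laplacian. The output is then commonly treated as a sample from a manifold, whose tangent spaces and curvature are estimated in turn.

Bo and Meil\u{a} \cite{BM} asked whether this is justified: does a well behaved manifold remain well behaved after DM? They bounded the reach of $\varphi_t(M)$ from below under an additional regularity assumption. They then regarded the output as a noisy sample from $\varphi_t(M)$, with noise bounded by the eigenvector error. Using a small subsample, they estimated tangent spaces at the rate $(\log n/n)^{\frac{k-1}{(8d+16)k}}$, where $k$ is the order of a local polynomial fit.

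Sharper eigenvector bounds are available \cite{CGL,CW,WR,GLV,AV}, but they measure the size of the error. This paper is about its direction. We show that the error of an eigenvector at $x$ is, to leading order, a linear function of the gradient of the eigenfunction at $x$, and that this linear function is the same for all eigenvectors. A normal direction to $\varphi_t(M)$ at $\varphi_t(x)$ is a combination of eigenfunctions whose gradient vanishes at $x$. The leading error therefore slides the points along the manifold and leaves the manifold in place.

More precisely, let $h$ be the bandwidth and $\sigma=(\log n/(nh^d))^{1/2}$. After stating our assumptions (Section~\ref{s:back}), we compute the reach of $\varphi_t(M)$ for small $t$, without the additional assumption of \cite{BM} (Section~\ref{s:pop}). We then prove that the curvature and reach of the output converge as soon as $nh^d\gg\log^3n$, which is within logarithmic factors of the spacing of the sample (Section~\ref{s:curv}). Our main result, Theorem~\ref{t:main}, describes the error for uniform sampling (Section~\ref{s:dir}). For $d\ge4$ and $h$ polynomially between $n^{-1/d}$ and $n^{-1/(d+2)}$, the results read as follows, up to factors $n^{o(1)}$ and a deterministic adjustment of scale and diffusion time.
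\begin{center}
\begin{tabular}{lccc}
\hline
 & order $0$ & order $1$ & order $2$\\
\hline
error of the map (exact order) & $h\sigma$ & $\sigma$ & $\sigma/h$\\
error of its image (upper bound) & $h^2$ & $h\sigma$ & $\sigma$\\
\hline
\end{tabular}
\end{center}
Finally, we apply this to the tangent space estimator of \cite{BM}, with no subsampling (Section~\ref{s:tan}).

\section{Background and assumptions}\label{s:back}

\subsection{The spectral embedding and the algorithm}

Let $M\subset\R^D$ be a smooth, closed, connected submanifold of dimension $d\ge2$. Its geodesic distance is $d_M$, and its volume measure is written $\vol$ or $dx$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_i$. Put
\[
\varphi_t=c_t\,(e^{-\lambda_it}e_i)_{i=1}^m,\qquad c_t=\sqrt2\,(4\pi)^{d/4}(2t)^{(d+2)/4}.
\]

\begin{definition}[Reach {\cite[Theorem 4.18]{Fed}}]
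The reach $\tau_N$ of a closed submanifold $N\subset\R^m$ is given by
\begin{equation}\label{e:fed}
\frac1{\tau_N}=\sup_{p\ne p'\in N}\frac{2|\Pi_p^\perp(p'-p)|}{|p'-p|^2},
\end{equation}
where $\Pi_p^\perp$ is the projection onto the normal space at $p$.
\end{definition}

The second fundamental form $\II_\psi(x)$ of an embedding $\psi:M\to\R^m$ is the normal part of $\nabla^2\psi(x)$. The angle $\angle$ between subspaces is the norm of the difference of their projections, and $d_H$ is the Hausdorff distance.

\paragraph{The algorithm.}
Let $\mu$ be the empirical measure of $X_1,\dots,X_n\in M$. Let $K$ be the integral operator with kernel $k_h(x,y)=(4\pi h^2)^{-d/2}e^{-|x-y|^2/4h^2}$. Define
\[
q=K\mu,\qquad \nu=\frac\mu q,\qquad \varpi=(K\nu)\,\nu,\qquad \hat Pv=\frac{K(v\nu)}{K\nu},\qquad \Lh=\frac{1-\hat P}{h^2}.
\]
On the sample, $\Lh$ is the graph Laplacian of \cite{CL,BM}, up to sign. It is self-adjoint in $L^2(\varpi)$. Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be its eigenvalues and $\hat e_i$ its eigenvectors, orthonormal in $L^2(\varpi)$. The Nystr\"om formula $\hat e_i=\hat P\hat e_i/(1-h^2\hat\lambda_i)$ extends them to smooth eigenfunctions of $\Lh$ on $M$. Put
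\[
\ph=c_t\,(e^{-\hat\lambda_it}\hat e_i)_{i=1}^m .
\]
The output of the algorithm is $\hat Y_j=\ph(X_j)$, $j=1,\dots,n$. It lies exactly on $\ph(M)$.

\subsection{Assumptions}

\begin{assumption}[Embedding]\label{a:emb}
$M$, $t$ and $m$ are fixed, $\varphi_t$ is an embedding, and $\lambda_m<\lambda_{m+1}$.
\end{assumption}
The gap ensures that no eigenspace is cut. The orthonormal basis of each eigenspace is still arbitrary, and ``a suitable eigenbasis'' will mean a choice that depends on the sample.

\begin{assumption}[Density]\label{a:den}
The $X_i$ are i.i.d.\ with a positive density $f\in C^\beta(M)$, where $0<\beta\le2$.
\end{assumption}

\begin{assumption}[Uniform sampling]\label{a:uni}
$f$ is constant, $\beta=2$, and $n^{-1/d+\kappa}\le h\le n^{-\kappa}$ for some fixed $\kappa>0$.
\end{assumption}
The last assumption is used only in Sections~\ref{s:dir} and \ref{s:tan}. Uniform sampling is also the setting of the finite sample bounds in \cite{BM}.

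\subsection{Notation and heat kernel bounds}

Outside Section~\ref{s:pop}, constants $c,C$ may depend on $M,f,t,m$ and on the number of derivatives taken, but not on $n$ or $h$. We write
\[
\sigma=\sqrt{\frac{\log n}{nh^d}},\qquad \delta=\sigma+h^\beta,\qquad \ell=\log\frac1h,\qquad r_{xy}=h+d_M(x,y).
\]
Let $H_s=e^{s\Delta}$ have kernel $p_s$. Let $\vec H_s$ be the Hodge heat semigroup on one-forms, with kernel $\vec p_s$, so that $dH_s=\vec H_sd$. We use the classical bounds
\begin{equation}\label{e:gauss}
|\nabla_x^a\nabla_y^bp_s|+|\nabla_x^a\nabla_y^b\vec p_s|\le Cs^{-(d+a+b)/2}e^{-c\,d_M(x,y)^2/s},\qquad 0<s\le2 .
\end{equation}
We also use the expansion $p_s\sim(4\pi s)^{-d/2}e^{-d_M^2/4s}(u_0+su_1+\cdots)$, which may be differentiated and has $u_0=1+O(d_M^2)$. For $\vec p_s$, the term $u_0$ is multiplied by parallel transport \cite[Chapter 2]{BGV}. Since $|x-y|^2=d_M^2+O(d_M^4)$, the difference $k_h-p_{h^2}$ satisfies \eqref{e:gauss} at $s=h^2$ with an extra factor $h^2$.

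\section{Reach of the spectral embedding $\varphi_t(M)$}\label{s:pop}

\begin{theorem}\label{t:pop}
For every $\epsilon>0$ there are $c,C>0$, depending only on $d$ and $\epsilon$, with the following property. Suppose that $\mathrm{Ric}\ge-(d-1)r^{-2}$ and that the injectivity radius is at least $r$. If $t\le cr^2$ and $m\ge C\,\vol(M)\,t^{-d/2}$, then $\varphi_t$ is an embedding and
\[
(1-\epsilon)\sqrt{4t/3}\le\tau_{\varphi_t(M)}\le(1+\epsilon)\sqrt{4t/3}.
\]
\end{theorem}

\begin{proof}
By scaling we take $t=1$. It suffices to treat a sequence of manifolds with $r\to\infty$ and $m/\vol(M)\to\infty$. The volume bound of \cite{Cro} and the heat kernel bound of \cite{LY} give $\vol(M)\to\infty$ and $p_s\le Cs^{-d/2}e^{-d_M^2/5s}$ for $s\le2$. Taking the trace shows that $\lambda_m\to\infty$. Hence, uniformly in $x$ and $y$,
\[
\varphi_1(x)\cdot\varphi_1(y)=4(8\pi)^{d/2}p_2(x,y)+o(1).
\]

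Around any base points there are harmonic coordinates, on balls of radius tending to infinity, in which the metric converges to the Euclidean metric in $C^{1/2}_{\rm loc}$ \cite{AC}. In these coordinates $\Delta=g^{ab}\partial_a\partial_b$. For a unit vector $a\in\R^m$ we have $|\Delta^j(a\cdot\varphi_1)(x)|^2\le C_jp_1(x,x)$. Elliptic estimates therefore bound $a\cdot\varphi_1$, and hence $\varphi_1$, in $C^{2,1/2}_{\rm loc}$. The heat kernels converge to the Euclidean one \cite{Ding}. So $\varphi_1(x)\cdot\varphi_1(y)\to4e^{-|x-y|^2/8}$ locally uniformly, with up to two derivatives in each variable.

Take pairs $x\ne y$ with $d_M(x,y)^2/8\to u\in[0,\infty]$. If $0<u<\infty$, then $|\varphi_1(y)-\varphi_1(x)|^2\to8(1-e^{-u})$, and the squared tangential part of this vector at $x$ tends to $8ue^{-2u}$. The square of the quotient in \eqref{e:fed} thus tends to
\[
F(u)=\frac{1-e^{-u}-ue^{-2u}}{2(1-e^{-u})^2}.
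\]
If $u=0$, Taylor's formula and the $C^{2,1/2}$ bound give the limit $\frac{d^4}{ds^4}4e^{-s^2/8}\big|_{s=0}=3/4$. If $u=\infty$, then $\varphi_1(\cdot)\cdot\varphi_1(y)\to0$ in $C^1$ near $x$, and the limit is $1/2$. In all cases $|\varphi_1(y)-\varphi_1(x)|/\min\{1,d_M(x,y)\}$ has a positive limit, so $\varphi_1$ is eventually an embedding. Finally, $F(u)\le3/4$ is equivalent to
\[
e^{2u}-4e^u+3+2u=\sum_{j\ge3}(2^j-4)\frac{u^j}{j!}\ge0 .
\]
The supremum in \eqref{e:fed} therefore tends to $\sqrt{3/4}$.
\end{proof}

Computing a limiting reach from the Gram kernel follows \cite{AKTW,FA}, which treat Gaussian random embeddings and spherical harmonics.

\section{Finite sample curvature and reach of the Diffusion Map $\ph$}\label{s:curv}

\begin{theorem}\label{t:curv}
Let Assumptions~\ref{a:emb} and \ref{a:den} hold, with $h\le c$ and $\delta\ell\le c$. With probability at least $1-n^{-2}$, the map $\ph$ is an embedding and, for a suitable eigenbasis, $\sup|\ph-\varphi_t|\le C\delta$ and
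\[
\sup_M\|d\ph-d\varphi_t\|+\sup_M\|\II_{\ph}-\II_{\varphi_t}\|+\big|\tau_{\ph(M)}-\tau_{\varphi_t(M)}\big|\le C\delta\ell .
\]
\end{theorem}

The right side tends to zero if $h\to0$ and $nh^d/\log^3n\to\infty$. The proof cannot go through convergence of $\nabla^2\ph$, which is false in this range (Corollary~\ref{c:sharp}).

\subsection{The sample at scale $h$}

The \emph{discrepancy} $|\eta|_h$ of a signed measure is the supremum of $h^{-d}|\int\psi\,d\eta|$ over functions $\psi$ supported in a ball of radius $h$ with $h^j|\nabla^j\psi|\le1$ for $0\le j\le d+2$. By a partition of unity, it also controls test functions whose scaled derivatives have Gaussian decay at scale $h$.

\begin{lemma}\label{l:disc}
Fix $A>0$. If $\delta$ is small, then with probability at least $1-n^{-A}$,
\[
|\mu-f\vol|_h\le C\sigma,\qquad |\nu-\vol|_h+|\varpi-\vol|_h\le C\delta,\qquad h^j|\nabla^j(K\nu-1)|\le C_j\delta\quad(j\ge0).
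\]
On this event $\mu$, $\nu$ and $\varpi$ give mass at most $Ch^d$ to every ball of radius $h$.
\end{lemma}

\begin{proof}
Cover $M$ by $O(h^{-d})$ coordinate cubes of side $Ch$, so that each $h$-ball lies well inside one of them. A test function is a fixed cutoff times a Fourier series on the cube, with coefficients $O((1+|a|)^{-d-2})$, $a\in\mathbb Z^d$. Put $\xi=\mu-f\vol$. By Bernstein's inequality and a union bound, every cube has mass $O(h^d)$ and every mode with $|a|\le n$ has integral $O(\sigma h^d)$ against $\xi$. The other modes contribute $O(n^{-2}h^d)$. Thus $|\xi|_h\le C\sigma$.

It follows that $h^j|\nabla^jK\xi|\le C_j\sigma$. Since $Kf=f+O(h^\beta)$, we get $q=f+O(\delta)$ and $h^j|\nabla^j(1/q)|\le C_j$. The remaining claims follow from
\begin{equation}\label{e:nu}
\nu-\vol=\frac\xi q+\frac{f-q}q\,\vol,
\end{equation}
from $K\nu-1=K(\nu-\vol)+(K-H_{h^2})1$, and from $\varpi-\nu=(K\nu-1)\nu$.
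\end{proof}

The rest of this section is deterministic on this event.

\subsection{A resolvent identity}

Put $H=H_{h^2}$ and $\LL=(1-H)/h^2$, so that $\LL e_i=(\lambda_i+O(h^2))e_i$. Let $\zeta$ range over a fixed compact subset of $\mathbb C\setminus\{\lambda_0,\lambda_1,\dots\}$ containing $-1$. Define
\begin{equation}\label{e:G}
\gamma=(1-h^2\zeta)^{-1},\qquad G=(\LL-\zeta)^{-1},\qquad Q=\gamma H_{h^2/2}G;\qquad\text{then}\quad G=\gamma h^2+QH_{h^2/2}.
\end{equation}
Appendix~\ref{s:green} shows that the kernel of $Q$ satisfies
\begin{equation}\label{e:Q}
|\nabla_x^a\nabla_y^bQ|\le Cr_{xy}^{2-d-a-b},\qquad
|\nabla_x^a\nabla_y^b(Q-Q|_{\zeta=-1})|\le Cr_{xy}^{3-d-a-b}.
\end{equation}
The second bound is for $a+b\ge1$, and a zero exponent stands for $1+|\log r_{xy}|$.

We describe the sampling error by three local fields:
\begin{align*}
Uv(z)&=\int p_{h^2/2}(z,y)\,v(y)\,d(\varpi-\vol)(y),\\
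Vv(z)&=\frac1{2h^2}\iint\big(v(y')-v(y)\big)\Big(\int_{[y,y']}\vec p_{h^2/2}(\cdot,z)\Big)\big(p_{h^2}\,dy\,dy'-k_h\,d\nu(y)\,d\nu(y')\big),\\
Wv(z)&=\int\big(v(y)-v(z)\big)\Big(\frac{k_h(z,y)}{K\nu(z)}\,d\nu(y)-p_{h^2}(z,y)\,dy\Big)=(\hat P-H)v(z).
\end{align*}
In the second line, $p_{h^2}$ and $k_h$ are evaluated at $(y,y')$, and $[y,y']$ is a minimizing geodesic. Thus $Vv$ is a vector field. Both $V$ and $W$ annihilate constants. Set
\[
T_0v=QUv,\qquad T_1v=\gamma Wv+\int\nabla_zQ(\cdot,z)\cdot Vv(z)\,dz,\qquad T=T_1+\zeta T_0 .
\]
Fix any $N\ge d+2$ and write
\[
\DD v=\sum_{j=1}^Nh^{j-1}|\nabla^jv|,\qquad \|v\|=\sup_M(|v|+\DD v),\qquad \psi^*(z)=\sup_ye^{-d_M(y,z)/h}|\psi(y)| .
\]

\begin{lemma}\label{l:id}
For $v\in C^N(M)$,
\begin{gather}
G(\LL-\Lh)v=T_1v+T_0\Lh v,\label{e:id}\\
|Vv|+h^{-1}|Wv|+\DD Wv\le C\delta\,(\DD v)^*,\qquad |Uv|\le C\delta\,(|v|+h\DD v)^*.\label{e:loc}
\end{gather}
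Consequently $\|T_iv\|\le C\delta\ell\|v\|$ and $\sup|T_iv|\le C\delta\|v\|$ for $i=0,1$.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth and $\psi'=H_{h^2/2}\psi$. We have $\int_{[y,y']}\vec H_{h^2/2}\,d\psi=\psi'(y')-\psi'(y)$. By the symmetry of the kernels,
\[
\int\nabla\psi\cdot Vv\,dz=\int\psi'\,\LL v\,dy-\int\psi'\,\Lh v\,d\varpi .
\]
Take $\psi=Q(x,\cdot)$ and add $T_0\Lh v(x)$ to both sides. The right side becomes $QH_{h^2/2}(\LL-\Lh)v(x)$. Since $h^2(\LL-\Lh)=W$, formula \eqref{e:G} gives \eqref{e:id}.

We turn to \eqref{e:loc}. Replacing $k_h$ by $p_{h^2}$ costs a relative error $O(h^2)$, and replacing $K\nu$ by $1$ costs $O(\delta)$. Pairs at distance more than half the injectivity radius contribute $O(e^{-c/h^2})$. In $V$ we then write
\[
\nu\otimes\nu-\vol\otimes\vol=(\nu-\vol)\otimes\nu+\vol\otimes(\nu-\vol).
\]
Each remaining term integrates $\nu-\vol$ or $\varpi-\vol$ against a function whose scaled derivatives have Gaussian decay away from $z$, by \eqref{e:gauss}. The increment of $v$ and its scaled derivatives are bounded by $Ch(\DD v)^*(z)$ times a factor of at most exponential growth at scale $h$, which the Gaussian absorbs. In $V$, the line integral supplies a second factor $h$. Lemma~\ref{l:disc} now gives \eqref{e:loc}. No more than $N$ derivatives of $v$ occur, because an increment has no mixed derivatives. The last claim follows from \eqref{e:Q} and $\int r_{xz}^{-d}dz\le C\ell$.
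\end{proof}

With $F=(\Lh-\zeta)v$, identity \eqref{e:id} reads
\begin{equation}\label{e:fix}
v=GF+T_0F+Tv .
\end{equation}
If $\delta\ell$ is small, then $\|T\|\le1/2$, so $\Lh-\zeta$ is injective. It is a finite rank perturbation of a nonzero multiple of the identity, so it has an inverse $\hat G$. By \eqref{e:G} and \eqref{e:Q}, $G$ is bounded for $\|\cdot\|$. Hence so is $\hat G$, and $\hat G-G=T_0+T\hat G$.

\subsection{Proof of Theorem~\ref{t:curv}}

\paragraph{First derivatives.}
Take small circles around the distinct numbers among $\lambda_0,\dots,\lambda_m$. By the above, $\Lh$ has no eigenvalue in $[0,(\lambda_m+\lambda_{m+1})/2]$ outside these circles. Integrate $\hat G-G$ along the circle around $\lambda$. The Riesz projection $\hat\Pi$ of $\Lh$ differs from that of $\LL$ by $O(\delta\ell)$, so their ranks agree.

For a unit eigenfunction $e$ with eigenvalue $\lambda$, we obtain $\|\hat\Pi e-e\|\le C\delta\ell$. Moreover $\hat\Pi e-e$ and $(\Lh-\lambda)\hat\Pi e$ are uniformly $O(\delta)$. By Lemma~\ref{l:disc}, $\hat\Pi$ is an isometry from the eigenspace into $L^2(\varpi)$ up to $O(\delta)$. So, for a suitable eigenbasis,
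\begin{equation}\label{e:eig}
|\hat\lambda_i-\lambda_i|+\sup|\hat e_i-e_i|\le C\delta,\qquad\|\hat e_i-e_i\|\le C\delta\ell\qquad(i\le m).
\end{equation}
Thus $\ph$ is $C^1$-close to $\varphi_t$ and is an embedding.

\paragraph{Second derivatives in normal directions.}
Fix $x$ and a unit vector $a\perp\operatorname{Im}d\ph_x$. Put $\hat u=a\cdot\ph$ and $u=a\cdot\varphi_t$, so that $\nabla\hat u(x)=0$. In normal coordinates on a ball of fixed radius around $x$, define
\[
[v]=\sup_y\ \frac1{r_{xy}}\Big(|\partial v(y)-\partial v(x)|+\sum_{j=2}^Nh^{j-1}|\nabla^jv(y)|\Big).
\]
Let $\Gamma=\sup_{y\in M}\DD\hat u(y)/r_{xy}$, which is finite. Since $\nabla\hat u(x)=0$ and $\|\hat u\|\le C$, we have $\Gamma\le C(1+[\hat u])$.

Taking $\zeta=-1$ in \eqref{e:fix} gives
\[
\hat u-u=T_1\hat u+g,\qquad g=G\big((1+\Lh)\hat u-(1+\LL)u\big)+T_0\Lh\hat u .
\]
By \eqref{e:eig}, the argument of $G$ is $O(\delta)$ uniformly and $O(\delta\ell)$ in $\|\cdot\|$. So \eqref{e:G}, \eqref{e:Q} and \eqref{e:loc} give $|\nabla g|\le C\delta\ell$ and $|\nabla^jg|\le C\delta\ell h^{2-j}$ for $2\le j\le N$. Hence $[g]\le C\delta\ell$.

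We claim that $[T_1\hat u]\le C\delta\ell\,\Gamma$. By \eqref{e:loc}, $|V\hat u(z)|+\DD W\hat u(z)\le C\delta\Gamma r_{xz}$. This settles the term $\gamma W\hat u$. For derivatives of order $j\ge2$ of the integral term, use
\[
h^{j-1}\int r_{yz}^{1-d-j}(r_{xy}+r_{yz})\,dz\le C\ell\,r_{xy}.
\]
For the increment of its first derivative, split the integral at $r_{xz}=4r_{xy}$ and apply the mean value theorem on the outer part. The resulting integrals are
\[
\int_{r_{xz}\le4r_{xy}}(r_{yz}^{-d}+r_{xz}^{-d})\,r_{xz}\,dz+r_{xy}\int r_{xz}^{-1-d}\,r_{xz}\,dz\le C\ell\,r_{xy}.
\]
This proves the claim.

Since $[u]\le C$, we get $\Gamma\le C+C\delta\ell\,\Gamma$. Therefore $\Gamma\le C$ and $[\hat u-u]\le C\delta\ell$. In particular $|\nabla^2(\hat u-u)|\le C\delta\ell$ on $B(x,h)$, and
\begin{equation}\label{e:crit}
|\partial(\hat u-u)(y)-\partial(\hat u-u)(x)|\le C\delta\ell\,d_M(x,y).
\end{equation}

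\paragraph{Curvature and reach.}
The normal projections $\hat\Pi^\perp$ of $\ph$ and $\Pi^\perp$ of $\varphi_t$ at $x$ differ by $O(\delta\ell)$. We have just shown that $\hat\Pi^\perp\nabla^2(\ph-\varphi_t)(x)=O(\delta\ell)$, which gives the bound on $\II$. For $y=\exp_xv$ in the chart, integrating \eqref{e:crit} gives
\begin{align*}
\hat\Pi^\perp\big(\ph(y)-\ph(x)\big)&=\hat\Pi^\perp\big(\varphi_t(y)-\varphi_t(x)-d\varphi_t(v)\big)+O(\delta\ell|v|^2)\\
&=\Pi^\perp\big(\varphi_t(y)-\varphi_t(x)\big)+O(\delta\ell\,d_M(x,y)^2).
\end{align*}
Outside the chart, the last estimate follows from \eqref{e:eig}. The denominators in \eqref{e:fed} are comparable to $d_M(x,y)^2$ and agree up to a factor $1+O(\delta\ell)$. So the two suprema differ by $O(\delta\ell)$. \qed

\section{Direction of the finite sample error}\label{s:dir}

We write $X\prec a$, or $X=O_\prec(a)$, if for all $\epsilon,A>0$ we have $\mathbb P(|X|>n^\epsilon a)\le n^{-A}$ for large $n$. Put
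\[
\varepsilon_n=h^2+\frac1{nh^{d/2}} .
\]

\begin{theorem}[The error is tangential]\label{t:main}
Let Assumptions~\ref{a:emb}--\ref{a:uni} hold. There are deterministic numbers $\theta,\omega=1+O_\prec(\sigma^2+h^2)$ and a random continuous vector field $\chi$ on $M$ with the following properties. For $\varphi_*=\omega\,\varphi_{\theta t}$ and a suitable eigenbasis, uniformly on $M$,
\begin{enumerate}
\item[(a)] $\ph=\varphi_*+d\varphi_*(\chi)+O_\prec(\varepsilon_n)$, and $\chi=2h^2\nabla\log q+O_\prec(h\sigma^2+h^2)$;
\item[(b)] $d_H\big(\ph(M),\varphi_*(M)\big)\prec\varepsilon_n$;
\item[(c)] $\angle(\operatorname{Im}d\ph,\operatorname{Im}d\varphi_*)\prec h\sigma+h^2$.
\end{enumerate}
\end{theorem}

The vector $2h^2\nabla\log q(x)$ is the tangential part of the mean shift \cite{FH}, the step from $x$ to the kernel-weighted mean of the sample. For $d=2,3$, the choice $h=n^{-2/(d+4)}$ gives $\varepsilon_n\asymp n^{-4/(d+4)}$. For $d\ge4$, the choice $h=n^{-1/d+\kappa}$ gives $\varepsilon_n\asymp n^{-2/d+2\kappa}$, with $\kappa$ arbitrarily small.

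At these bandwidths $\sigma^2$ is much larger than $\varepsilon_n$, so first order perturbation theory does not suffice. We expand \eqref{e:fix} to arbitrarily high order. At every order the fluctuation is tangential, and the mean only rescales the Laplacian.

\subsection{Localization}

We replace the sample by a Poisson process with $n$ expected points. It has exactly $n$ points with probability at least $c/\sqrt n$, so bounds in the sense of $\prec$ transfer back. Lemma~\ref{l:disc} holds with the same proof. We divide $\mu$ by the constant $f$, which does not change $\nu$. Then $\xi=\mu-\vol$ is centered.

In the definitions of $q,\nu,\varpi,U,V,W$, we cut the kernels off smoothly at geodesic distance $h\log n$. We also replace the reciprocal in $1/q$ and $1/K\nu$ by a smooth compactly supported function that agrees with it on $[1/2,2]$. On the event of Lemma~\ref{l:disc}, this changes $T_0$ and $T_1$ by less than any power of $n$. All quantities built from the modified operators are bounded by polynomials in $n$ and the number of points. For them, a bound $X\prec a$ is therefore equivalent to $\|X\|_{L^p}\le C_{p,\epsilon}n^\epsilon a$ for all $p,\epsilon$. Such bounds pass through expectations and integrals, and a polynomially fine net makes them uniform in $x$ and $\zeta$.

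Let $\psi_z(x)$ be a smooth bump function of $d_M(x,z)/h$, normalized by $\int\psi_z(x)\,dz=1$. Then $T_i=\int T_{i,z}\,dz$, where
\[
T_{0,z}v=Q(\cdot,z)\,Uv(z),\qquad T_{1,z}v=\gamma\psi_zWv+\nabla_zQ(\cdot,z)\cdot Vv(z).
\]
These depend on $v$ and on the sample only inside $B_z=B(z,\rho)$, where $\rho=10h\log n$. Put $\|v\|_{z,R}=\sup_{B_z}(|v|/R+\DD v)$. Let $R\ge r_{yz}$. By \eqref{e:Q} and \eqref{e:loc}, the operator norms from $\|\cdot\|_{z,R}$ to $\|\cdot\|_{y,R}$ satisfy
\begin{equation}\label{e:links}
\|T_{1,z}\|\prec\delta r_{yz}^{-d},\qquad
\big\|T_{1,z}-T_{1,z}|_{\zeta=-1}\big\|\prec\delta R\,r_{yz}^{-d},\qquad
\|T_{0,z}\|\prec\delta R^2r_{yz}^{-d}.
\end{equation}

Write $\Ep=1-\E$, and fix $z_0\in M$. A \emph{chain} of length $j$ is a family
\[
Z(\mathbf z)=\Lambda\,\Ep T_{i_1,z_1}\Ep T_{i_2,z_2}\cdots\Ep T_{i_j,z_j}u,\qquad\mathbf z=(z_1,\dots,z_j).
\]
Here the input $u$ is deterministic, and $\Lambda$ is a linear functional that depends on the sample only in $B_{z_0}$. Each $\Ep$ acts on everything to its right. We always apply \eqref{e:links} with
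\[
R=\max_{1\le i\le j}r_{z_{i-1}z_i},\qquad\text{and we put}\qquad\mathsf w=\prod_{i=1}^jr_{z_{i-1}z_i}^{-d}.
\]

Chains have the following property.
\begin{itemize}
\item[(C)] $Z(\mathbf z)$ depends only on the sample in $\bigcup_iB_{z_i}$. If, for some $1\le i\le j$, the \emph{tail} $\{z_i,\dots,z_j\}$ is at distance more than $2\rho$ from the \emph{head} $\{z_0,\dots,z_{i-1}\}$, then $Z(\mathbf z)$ has conditional mean zero given the sample outside the balls of the tail.
\end{itemize}
Indeed, the part of the chain that starts at $\Ep T_{\cdot,z_i}$ is centered and independent of the head. The remaining operators $\Ep$ therefore act as the identity, and (C) follows by linearity.

\begin{lemma}\label{l:count}
If a family $Z$ satisfies {\rm(C)} and $Z\prec aR^b\,\mathsf w$ with $b\ge0$, then
\[
\int|\E Z|\,d\mathbf z\prec a\,h^{\min\{b,d\}},\qquad\int Z\,d\mathbf z\prec a\,h^{\min\{b,d/2\}} .
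\]
\end{lemma}

\begin{proof}
Split the domain into $O(\ell)$ parts, according to the position of the longest link $(z_{i-1},z_i)$ and the dyadic size of $R$. Fix one part. The longest link has weight $O(R^{-d})$ and separates a head from a tail. All points lie within $jR$ of $z_0$.

By (C), $\E Z=0$ unless a point of the tail lies within $2\rho$ of a point of the head. Integrate the tail with that point held fixed, then that point, then the head. Each ordinary link gives $O(\ell)$, and the constrained point gives $O(\rho^d)$. The result is $\prec aR^b(h/R)^d$, which proves the first bound.

For the second bound, write the $2p$-th absolute moment as an integral over $2p$ copies of $\mathbf z$. By (C), the expectation vanishes unless each tail comes within $2\rho$ of another tail or of some head. Form a graph whose vertices are the $2p$ tails and one root representing all heads, with an edge for each such contact. No tail is isolated, so a spanning forest has at least $p$ edges. There are boundedly many choices for the forest and the points of contact.

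Bound the integrand by H\"older's inequality, and integrate the tails starting from the leaves. A tail attached to its parent has one point confined to volume $O(\rho^d)$. Any other tail is confined to volume $O(R^d)$. Each tail also carries the factor $R^{-d}$ of its longest link. The moment is thus $\prec(aR^b)^{2p}(h/R)^{dp}$. Finally, $R^b(h/R)^{d/2}\le Ch^{\min\{b,d/2\}}$.
\end{proof}

Fix $J$ with $\delta^J\le h^2$ for large $n$. For deterministic functions $u,w$ that are bounded in $C^\infty(M)$, put
\[
\Phi=\Phi(u,w)=\sum_{j=0}^{J-1}(\Ep T)^j\,\Ep(T_1u+T_0w).
\]

\subsection{The fluctuation is tangential}

\begin{lemma}\label{l:fluct}
There are a continuous random vector field $\chi$ and a random field of endomorphisms $E\prec\delta$, which do not depend on $u,w,\zeta$, such that
\[
\Phi=\chi\cdot\nabla u+O_\prec(\varepsilon_n),\qquad\nabla\Phi=E\nabla u+O_\prec(h\delta),\qquad\chi=2h^2\nabla\log q+O_\prec(h\sigma^2+h^2).
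\]
\end{lemma}

\begin{proof}
Fix $x=z_0$, and write $u=u(x)+l+u'$ with $l(y)=\nabla u(x)\cdot(y-x)$. Define $\chi(x)\cdot\nabla u(x)$ and $E(x)\nabla u(x)$ to be the value and the gradient at $x$ of
\begin{equation}\label{e:chi}
\sum_{j=1}^J\big(\Ep T_1|_{\zeta=-1}\big)^jl .
\end{equation}
Along a chain we have $\|l\|_{z_j,R}\prec1$, $\|u'\|_{z_j,R}\prec R$ and $\|w\|_{z_j,R}\prec1/R$. Also $T_{1,z}$ annihilates constants.

By \eqref{e:links}, the chains of length $j$ in \eqref{e:chi} have gradient $\prec\delta^j\mathsf w$ and value $\prec\delta^jR\,\mathsf w$ at $x$. By Lemma~\ref{l:count}, they contribute $O_\prec(\delta^j)$ to $E$ and $O_\prec(\delta^jh)$ to $\chi$. Every other chain in $\Phi$ contains $u'$, or $T_0$, or the difference in \eqref{e:links}, and so has one more factor $R$. It contributes $O_\prec(\delta^jh)$ to the gradient and $O_\prec(\delta^jh^{\min\{2,d/2\}})$ to the value. This proves the claim on $\nabla\Phi$. Since $(\sigma^2+h^2)h^{\min\{2,d/2\}}\prec\varepsilon_n$, it also settles the values for $j\ge2$.

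It remains to treat the values for $j=1$. Put $\eta=(1-H)\xi$. By \eqref{e:nu} and $q=K1+K\xi$, the measure $\nu-\vol-\eta$ has discrepancy $\prec\sigma^2+h^2$. Let a dot denote the derivative with respect to $\nu$ in the direction $\eta$, taken at $\nu=\vol$ with $k_h$ replaced by $p_{h^2}$. Dotted quantities are linear in $\xi$, hence centered.

Each term of $U-\dot U$, $V-\dot V$ and $W-\dot W$ contains $\nu-\vol-\eta$, or $k_h-p_{h^2}$, or two factors $\nu-\vol$. So $T_i-\dot T_i$, cut off as before, satisfies \eqref{e:links} with $\sigma^2+h^2$ in place of $\delta$. The preceding paragraph applies to it. It therefore suffices to show that
\begin{equation}\label{e:lin}
\dot T_1u+\dot T_0w=2h^2\,\nabla u\cdot\nabla K\xi+O_\prec(h^2\sigma),
\end{equation}
because $2h^2\nabla K\xi=2h^2\nabla\log q+O_\prec(h\sigma^2+h^3)$.

Differentiating \eqref{e:id} gives $\dot T_1u+\dot T_0\LL u=h^{-2}G\dot Wu$. Writing $u$ and $w$ also for the multiplication operators, we have
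\[
\dot Wu=[H,u]\eta+h^2(\LL u)H\eta,\qquad\dot T_0w=\gamma GHw(1+H)\eta .
\]
Since $G\LL=1+\zeta G$,
\[
h^{-2}G[H,u](1-H)=[H,u]+\zeta G[H,u]+h^{-2}G\big[H,[H,u]\big].
\]
Now use $[H,\mathsf A]=\int_0^{h^2}H_{h^2-s}[\Delta,\mathsf A]H_s\,ds$ and $1-H=-\int_0^{h^2}\Delta H_s\,ds$. They show that $\dot T_1u+\dot T_0w-[H,u]\xi$ is $h^2$ times a bounded superposition of terms $GH_s\mathsf AH_{s'}\xi$. Here $h^2\le s+s'\le3h^2$, and $\mathsf A$ is a differential operator of order at most two with smoothly bounded coefficients.

By \eqref{e:gauss}, \eqref{e:G} and \eqref{e:Q}, the kernel of $GH_s\mathsf AH_{s'}$ is $O(r_{xy}^{-d})$. Bernstein's inequality bounds its integral against $\xi$ by $O_\prec(\sigma)$. Finally, the kernel of $[H,u]$ is $p_{h^2}(x,y)(u(y)-u(x))$, which differs from $2h^2\nabla u(x)\cdot\nabla_xk_h(x,y)$ by $O(h^2r_{xy}^{-d})$. This proves \eqref{e:lin}.
\end{proof}

\subsection{The mean is isotropic}

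\begin{lemma}\label{l:mean}
There are deterministic real numbers $a,b\prec\sigma^2+h^2$, which do not depend on $u,w,\zeta$, such that $\E Uw=bw+O_\prec(h^2)$ and
\[
\big\|\E(T_1u+T_0w+T\Phi)-Q(a\Delta u+bw)\big\|\prec h^2 .
\]
\end{lemma}

\begin{proof}
We show that, at every point $z_0$,
\begin{equation}\label{e:three}
\begin{aligned}
\E V(u+\Phi)&=-a\nabla u+O_\prec(h^2),\\
\E U(w+\zeta\Phi)&=bw+O_\prec(h^2),\\
\E W(u+\Phi)&=a'\Delta u+b'w+O_\prec(h^3),
\end{aligned}
\end{equation}
with constants $a',b'\prec h^2$. This suffices. The first two lines are inserted into the definitions of $T_0$ and $T_1$, using \eqref{e:Q} and an integration by parts. The remainder in the third line has $N$-th derivatives $\prec h^{1-N}$ for every $N$, by Lemma~\ref{l:id}. Interpolation with $N$ large shows that its $j$-th derivatives are $\prec h^{3-j}$. Hence $\|\E W(u+\Phi)\|\prec h^2$.

\emph{Discarding terms.} Expand the left sides of \eqref{e:three} into chains, where $\Lambda$ is $V$, $U$ or $h^{-1}W$ evaluated at $z_0$. We include chains of length zero, with $R=h$ and $\mathsf w=1$. With respect to $\|\cdot\|_{z_0,R}$, the functionals $V$ and $h^{-1}W$ have norm $\prec\delta$, and $U$ has norm $\prec\delta R$. Since $d\ge2$, Lemma~\ref{l:count} lets us discard any family that satisfies (C) and is $\prec R^2\mathsf w$.

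In particular, we may keep all $z_i$ in a coordinate ball of fixed small radius around $z_0$. We use the coordinates of Appendix~\ref{s:flat}. Let $u_i,w_i$ be the homogeneous Taylor terms of degree $i$. Their norms, and those of the remainders of order $i$, are $\prec R^{i-1}$. By \eqref{e:links}, only the following chains remain.
\begin{itemize}
\item For $V$ and $h^{-1}W$: chains without $T_0$, with input $u_1$ or $u_2$; and chains in which only the last operator is $T_0$, with input $w_0$. Those with input $u_2$ or $w_0$ carry a factor $R$.
\item For $U$: the chains of length zero with input $w_0$ or $w_1$; and chains without $T_0$, with input $u_1$.
\end{itemize}

\emph{Passing to flat space.} Replace the operators in these chains, one at a time, by their flat versions built from the same Poisson points. By Lemma~\ref{l:flat}, the error is $\prec R^2\mathsf w$. It is a difference of two families satisfying (C), so it can be discarded.

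\emph{Symmetry.} The flat operators do not involve $\zeta$. Their law does not depend on $z_0$ and is invariant under $O(d)$. The integrated mean of each flat chain is therefore an $O(d)$-equivariant linear function of its input. An equivariant vector vanishes for the inputs $u_2$ and $w_0$, and is a multiple of $\nabla u(z_0)$ for $u_1$. An invariant scalar vanishes for $u_1$ and $w_1$, and is a multiple of $\Delta u(z_0)$ for $u_2$ and of $w(z_0)$ for $w_0$. This gives \eqref{e:three}. The constant $b$ comes from the chain of length zero alone, which gives the claim on $\E Uw$.

The extra factor $R$ and Lemma~\ref{l:count} give $a',b'\prec h^2$. Chains of positive length contribute $O_\prec(\delta^2)$ to $a$. Chains of length zero contribute $O_\prec(\sigma^2+h^2)$ to $a$ and $b$, because $\dot V$ and $\dot U$ are centered.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Put $\theta=(1+a)/(1+b)$. Let $e$ be a unit eigenfunction with eigenvalue $\lambda\le\lambda_m$, and let $\zeta$ lie on the circle around $\lambda$. Set
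\[
u=\frac e{\theta\lambda-\zeta},\qquad w=e+\zeta u=\theta\lambda u,\qquad v=u+\Phi(u,w).
\]
Then $T_0e+Tv=T_1u+T_0w+T\Phi$. The centered part of this function is $\Phi+(\Ep T)^J\Ep(T_1u+T_0w)$, and the last term has norm $\prec h^2$. Its mean is given by Lemma~\ref{l:mean}. Both $G$ and $Q$ multiply $e$ by $(\lambda-\zeta)^{-1}+O(h^2)$. Hence, in the norm $\|\cdot\|$,
\[
v-Ge-T_0e-Tv=\frac{\big((1+a-b\theta)\lambda-\zeta\big)u-e}{\lambda-\zeta}+O_\prec(h^2)=O_\prec(h^2),
\]
because $1+a-b\theta=\theta$. Comparing with \eqref{e:fix} gives $\|\hat Ge-v\|\prec h^2$. By Lemma~\ref{l:fluct} and integration along the circle,
\begin{gather*}
\hat\Pi e=e+\chi\cdot\nabla e+O_\prec(\varepsilon_n),\qquad(\Lh-\theta\lambda)\hat\Pi e=O_\prec(\varepsilon_n),\\
\nabla\hat\Pi e=(1+E)\nabla e+O_\prec(h\sigma+h^2).
\end{gather*}
In particular $\hat\lambda_i=\theta\lambda_i+O_\prec(\varepsilon_n)$.

Next we determine the normalization. For any smooth $w$, Lemma~\ref{l:fluct} with $u=0$ and $J=1$ gives $\Ep T_0w\prec\varepsilon_n$. Also $\int T_0w\,dx=-(\gamma/\zeta)\int w\,d(\varpi-\vol)$. Together with Lemma~\ref{l:mean}, this yields
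\[
\int w\,d\varpi=(1+b)\int w\,dx+O_\prec(\varepsilon_n).
\]
The projection $\hat\Pi$ is orthogonal in $L^2(\varpi)$, and $|e-\hat\Pi e|^2\prec\varepsilon_n$. So, for $e,e'$ in the eigenspace,
\[
\int\hat\Pi e\,\hat\Pi e'\,d\varpi=\int ee'\,d\varpi-\int(e-\hat\Pi e)(e'-\hat\Pi e')\,d\varpi=(1+b)\int ee'\,dx+O_\prec(\varepsilon_n).
\]
Thus $\|\hat e_i-(1+b)^{-1/2}\hat\Pi e_i\|\prec\varepsilon_n$ for a suitable eigenbasis.

This proves (a) with $\omega=(1+b)^{-1/2}\theta^{-(d+2)/4}$. It also gives $d\ph=d\varphi_*\circ(1+E^{\mathsf T})+O_\prec(h\sigma+h^2)$, which proves (c).

Since $|\chi|^2\prec h^2$, part (a) can be written as
\begin{equation}\label{e:slide}
\ph(x)=\varphi_*\big(\exp_x\chi(x)\big)+O_\prec(\varepsilon_n).
\end{equation}
The map $x\mapsto\exp_x\chi(x)$ is homotopic to the identity of the closed manifold $M$, so it is onto. This proves (b). \qed

\subsection{The error of the map itself}

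The next result shows that the gains above are real: the map $\ph$ is less accurate than its image.

\begin{corollary}\label{c:sharp}
In Theorem~\ref{t:main}, suppose also that $nh^{d+2}\le n^{-\kappa}$. For every $x\in M$ and $j\ge0$,
\[
h^{j-1}\sqrt{nh^d}\ \big|\nabla^j(\ph-\varphi_*)(x)\big|
\]
converges in law to the norm of a Gaussian tensor that is almost surely nonzero. In particular, $|\nabla^2\ph(x)|\to\infty$ in probability.
\end{corollary}

\begin{proof}
By (a), $\ph-\varphi_*-2h^2d\varphi_*(\nabla\log q)\prec h\sigma^2+h^2$. The $N$-th derivatives of this function are $\prec h^{-N}$ for every $N$. By interpolation, its $j$-th derivatives are $\prec h^{1-j}(\sigma^2+h)$, which is negligible. The leading part of the $j$-th derivative of $2h^2d\varphi_*(\nabla\log q)$ is $2h^2d\varphi_*(\nabla^{j+1}q)/q$. By Lindeberg's theorem, $h^{j+1}\sqrt{nh^d}\,\nabla^{j+1}q(x)$ has a centered Gaussian limit. Its covariance is proportional to the Gram matrix in $L^2(\R^d)$ of the derivatives of order $j+1$ of $e^{-|y|^2/4}$, so it is nonzero. The claim follows because $d\varphi_t$ is injective.
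\end{proof}

The case $j=0$ also holds at the sample point nearest to $x$. That point is at distance $\prec n^{-1/d}\le hn^{-\kappa}$ from $x$, and $d\ph-d\varphi_*\prec\sigma$.

\subsection{Related results}

Uniform convergence of eigenvectors is proved in \cite{DWW,WR}, and Lipschitz convergence at the rate $(\log n/n)^{1/(d+4)}$ in \cite{CGL}. See \cite{CW} for $L^2$ rates with the Gaussian kernel, and \cite{BP,Div} for recent expansions and stability bounds. The paper \cite{GLV} obtains the rate $n^{-2/(d+4)}$ in $H^1$, up to logarithms, and names the tangent spaces of spectral embeddings as a motivation. For $f\in C^2$, Theorem~\ref{t:curv} gives that rate uniformly for the curvature. With $h=n^{-1/(d+2)}$, Theorem~\ref{t:main}(c) gives $n^{-2/(d+2)+o(1)}$ for the tangent spaces. The minimax lower bounds of \cite{GLV,CD} concern operators that depend on an unknown density, so they do not apply here.

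The ideas closest to ours come from homogenization. The form $e+\chi\cdot\nabla e$ is the classical two-scale expansion; see \cite{Gu} for its higher order versions. Armstrong and Venkatraman \cite{AV} applied it to graph Laplacians on Poisson clouds in Euclidean domains, down to the percolation scale. The estimate at a critical point in Section~\ref{s:curv} is in the spirit of large-scale regularity \cite{AL}. The series in $\Ep T$ is the one used by Bourgain \cite{Bou}, following Sigal, for random lattice operators; see also \cite{DGL}. To our knowledge, the consequences for the shape of the DM output, and the identification of $\chi$ with the mean shift, are new.

\section{Tangent space estimation from the embedded points}\label{s:tan}

We use the local polynomial estimator of \cite{AaL}, as in \cite{BM}, on all $n$ points. Fix $k\ge2$ and a large constant $L$. Let $\hat T_j$ be the image of $\Pi$ in a minimizer of
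\[
\sum_{i:\,|\hat Y_i-\hat Y_j|\le\tilde h}\big|\mathcal R(\hat Y_i-\hat Y_j)\big|^2,\qquad\mathcal R(y)=y-\Pi y-\sum_{l=2}^{k-1}A_l\big((\Pi y)^{\otimes l}\big).
\]
The minimum is over orthogonal projections $\Pi$ of rank $d$ and tensors with $\|A_l\|\le L$.

\begin{theorem}\label{t:tan}
In the setting of Theorem~\ref{t:main}, take $\tilde h=\varepsilon_n^{1/k}$. Let $Y_j^*$ be the point of $\varphi_*(M)$ nearest to $\hat Y_j$. Then
\[
\max_{j\le n}\angle\big(\hat T_j,T_{Y_j^*}\varphi_*(M)\big)\prec\varepsilon_n^{\frac{k-1}k}.
\]
For $h=n^{-1/(d+2)}$, we also have
\[
\max_{j\le n}\angle\big(\hat T_j,T_{\varphi_t(X_j)}\varphi_t(M)\big)\prec n^{-\frac{2(k-1)}{(d+2)k}}.
\]
\end{theorem}

\begin{proof}
By \eqref{e:slide}, $|\hat Y_i-Y_i^*|\prec\tilde h^k$ and $|Y_i^*-\varphi_*(X_i)|\prec h\sigma+h^2$. The latter is polynomially smaller than $h\le\tilde h$. By Chernoff's bound, every ball of $\varphi_*(M)$ with radius comparable to $\tilde h$ therefore contains a number of points $Y_i^*$ comparable to $n\tilde h^d$.

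Near the origin, write $\varphi_*(M)-Y_j^*$ as a graph $\Psi$ over its tangent space, with $Y_i^*-Y_j^*=\Psi(v_i)$. The Taylor coefficients of $\Psi$ give a competitor with residuals $\prec\tilde h^k$. So, for the minimizer, the root mean square of $\mathcal R(\Psi(v_i))$ over the window is $\prec\tilde h^k$.

The map $\mathcal R\circ\Psi$ has bounded derivatives, so the same bound holds for its Taylor polynomial $P$ of degree $k-1$. On some ball of radius $c\tilde h$ inside $B(0,\tilde h/2)$, the function $|P|$ is at least half of its maximum over $B(0,\tilde h/2)$. That ball contains a fixed fraction of the $v_i$. Hence the maximum is $\prec\tilde h^k$, and $\|dP(0)\|\prec\tilde h^{k-1}$. Since $dP(0)$ is the restriction of $1-\Pi$ to the tangent space, the first bound follows.

If $h=n^{-1/(d+2)}$, then $\sigma\prec h$. So $\varepsilon_n$, $\theta-1$, $\omega-1$ and $Y_j^*-\varphi_*(X_j)$ are all $\prec h^2$, which gives the second bound.
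\end{proof}

\begin{remark}
The second bound is for the loss of \cite{BM}, and replaces its exponent $\frac1{8d+16}$ by $\frac2{d+2}$. The first bound evaluates the tangent space where the point has actually landed. Its exponent can be taken arbitrarily close to $\min\{\frac2d,\frac4{d+4}\}\frac{k-1}k$. For $d\ge4$, $k\ge3$ and small $\kappa$, Corollary~\ref{c:sharp} shows that the estimated tangent spaces converge faster than the points from which they are computed.
\end{remark}

\section{Conclusion}

The output of DM lies on a well behaved manifold for bandwidths down to the sample spacing, up to logarithms. The reach of that manifold converges to the reach of $\varphi_t(M)$, which is close to $\sqrt{4t/3}$ for small $t$ and large $m$. Under uniform sampling, the noise acts as a reparametrization of $M$ together with a change of scale and diffusion time, up to an error $O_\prec(\varepsilon_n)$.

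Our finite sample constants depend on the fixed smooth manifold $M$. We have not shown that $\varepsilon_n$ or the power $\log^3n$ is optimal, and Theorem~\ref{t:main} is proved only for uniform sampling.

\appendix
\section{Appendix: kernel estimates}

\subsection{The kernel $Q$}\label{s:green}

Let $j_0=\lceil h^{-2}\rceil$ and $s_j=(j+\frac12)h^2$. Iterating $G=\gamma h^2+\gamma HG$ gives
\begin{equation}\label{e:series}
Q=h^2\sum_{0\le j<j_0}\gamma^{j+2}H_{s_j}+\gamma^{j_0+1}H_{s_{j_0}}G .
\end{equation}
For small $h$, the spectrum of $\LL$ stays away from $\zeta$, so $G$ is uniformly bounded on $L^2$. Since $s_{j_0}\ge1$ and $G$ commutes with $H_s$, the kernel of the last term is uniformly smooth. In the sum we have $\gamma^{j+2}=1+O(s_j)$. Both bounds in \eqref{e:Q} now follow from \eqref{e:gauss} and
\[
h^2\sum_{j<j_0}s_j^{-\alpha/2}e^{-c\,d_M(x,y)^2/s_j}\le Cr_{xy}^{2-\alpha}\qquad(\alpha\ge2),
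\]
with the logarithmic convention at $\alpha=2$. For the second bound we use $s_j\le Cs_j^{1/2}$. The same proof applies to $H_sQ$ for $0\le s\le Ch^2$.

\subsection{Comparison with flat space}\label{s:flat}

Take normal coordinates $y$ at $z_0$, in which the volume density is $\varrho=1+O(|y|^2)$. Replace $y_1$ by $\int_0^{y_1}\varrho\,dy_1$. The new coordinates differ from normal coordinates by $O(|y|^3)$. In them the volume is Lebesgue measure and $g_{ab}=\delta_{ab}+O(|y|^2)$. In particular, the sample is a homogeneous Poisson process in the chart.

The \emph{flat versions} of $U,V,W,T_{i,z}$ are defined from these points by the same formulas and cutoffs, using the Euclidean metric of the chart. Thus $k_h,p_s,\vec p_s$ become Euclidean heat kernels $p^\flat$, and geodesics become segments. We replace $\gamma$ by $1$, and $Q$ by $Q^\flat=h^2\sum_{j<j_0}p^\flat_{s_j}$.

\begin{lemma}\label{l:flat}
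Let $R\ge h$, and let $y,z$ lie in a fixed small coordinate ball and within $CR$ of $z_0$. As maps from $C^1(B_z)$ to $C^1(B_y)$, the operator $T_{i,z}$ and its flat version have norm $\prec r_{yz}^{-d}$, and their difference has norm $\prec R^2r_{yz}^{-d}$. On $C^1(B_{z_0})$, the functionals $U,V,h^{-1}W$ at $z_0$ and their flat versions have norm $\prec1$, and the differences have norm $\prec h^2$.
\end{lemma}

\begin{proof}
We ignore powers of $\log n$. Consider points $x,x'$ within $CR$ of $z_0$, and let $|x-x'|$ now denote their distance in the chart. The smooth function $d_M(x,x')^2-|x-x'|^2$ vanishes to second order on the diagonal and to fourth order at $(z_0,z_0)$. Its derivatives of order $i\le2$ are therefore $O(R^2|x-x'|^{2-i})$. The same holds for the squared ambient distance in place of $d_M^2$. The heat kernel expansion gives, for $a,b\le1$,
\[
|\partial_x^a\partial_{x'}^b(p_s-p_s^\flat)|\le C(R^2+s)\,s^{-(d+a+b)/2}e^{-c|x-x'|^2/s}.
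\]
The same bound holds for $k_h$ at $s=h^2$. It holds for $\vec p_s$ with $a=b=0$, because parallel transport is $1+O(R|x-x'|)$ in the chart. Summing in \eqref{e:series} and using $d\ge2$,
\[
|\partial_x^a\partial_{x'}^b(Q-Q^\flat)|\le C\big(R^2r_{xx'}^{-d}+\ell\,r_{xx'}^{2-d}\big)\prec R^2r_{xx'}^{-d}.
\]

The Christoffel symbols are $O(R)$. A geodesic of length at most $\rho$, parametrized on $[0,1]$, is thus within $O(R\rho^2)\prec R^2h$ of the segment in $C^1$. The cutoffs, $h^d\psi_z$, their first scaled derivatives, and $\gamma$ all change by $O_\prec(R^2)$. Each $h$-ball has $\mu$-mass $\prec h^d$. Hence $q$, the density $d\nu/d\mu$, $K\nu$ and $h\nabla K\nu$ also change by $O_\prec(R^2)$.

Now estimate the integrals defining $U,V,W$ by absolute values, bounding each increment of $v$ by $C\rho\sup|\nabla v|$. This shows that $Uv$, $Vv$, $h^{-1}Wv$ and $\nabla Wv$ are $\prec\|v\|_{C^1(B_z)}$ near $z$. Replacing one factor at a time shows that they differ from their flat versions by $O_\prec(R^2)\|v\|_{C^1(B_z)}$. Together with the bounds on $Q$ and $Q-Q^\flat$, this proves the claims on $T_{i,z}$. Taking $z=z_0$ and $R=h$ gives the claims on the functionals.
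\end{proof}

\end{document}
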